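# Worst-case complexity of the sign-flipping algorithm in the Gaussian graphical model

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Yuan & Lin (2007) compute their lasso-type estimator of a $p\times p$ concentration matrix by optimizing over one orthant at a time and reversing the sign assigned to every zero entry. Their convergence proof bounds the number of iterations by counting the $2^{p(p-1)/2}$ orthants. We show that this bound can be improved by at most a constant factor in the exponent. With their scaling and starting point, the algorithm can take $2^{p^2/72-o(p^2)}$ iterations in exact arithmetic. Such examples are necessarily ill conditioned. If the sample covariance matrix is nonsingular with condition number $\kappa$, the algorithm finds the exact solution in $O\{p^8\kappa^2\log(p\kappa)\}$ iterations, whatever the tuning parameter.

*Some key words:* Active set method; Covariance selection; Graphical lasso; Lower bound; Maxdet algorithm.

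## 1. INTRODUCTION

Let $\bar A$ be the maximum likelihood estimate of the covariance matrix of a $p$-variate normal distribution, and suppose that it is nonsingular. Yuan & Lin (2007) estimate the concentration matrix by the positive definite matrix $\hat C$ that minimizes

$$\ell(C)=-\log|C|+\operatorname{tr}(C\bar A)\qquad\text{subject to}\qquad |C|_1=\sum_{i\ne j}|c_{ij}|\le t. \tag{1}$$

Once the signs of the entries are fixed, (1) is a determinant-maximization, or maxdet, problem. Their algorithm solves this problem, reverses the sign attached to each entry estimated as zero, and repeats. They report that a few iterations usually suffice. Their Lemma 3 guarantees termination, and its proof gives the bound $2^{p(p-1)/2}+1$. We ask how much of the gap between this guarantee and their experience can be closed.

Exponential examples are known for several related methods. Gärtner et al. (2012) constructed long solution paths for the support vector machine, and Mairal & Yu (2012) showed that a lasso path with $m$ predictors can have $(3^m+1)/2$ segments. De Loera et al. (2020) gave an exponential example for Wolfe's minimum-norm-point method. Disser & Mosis (2025) and Bach et al. (2025) did so for active set methods on nonconvex problems. These results do not cover the sign-flipping algorithm, which follows no solution path, optimizes over an entire orthant and may change many signs at once.

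In the last respect the algorithm resembles Howard's policy iteration. Exponential lower bounds for that method and its abstractions were obtained by Schurr & Szabó (2005), Friedmann (2009), Fearnley (2010) and Gerencsér et al. (2014). Their instances are cube orientations, games, decision processes and binary matrices, and do not come from a likelihood. We know of no earlier superpolynomial lower bound for the sign-flipping algorithm, even with squared error loss.

In this paper, we show that the worst-case number of iterations is $2^{\Theta(p^2)}$. The main obstacle is that the Hessian of $\ell$ is a Kronecker product. It has only $O(p^2)$ free parameters, and these must coordinate order $p^2$ entries. We also prove an upper bound that is polynomial in $p$ and in the condition number of $\bar A$. Both results concern this algorithm in exact arithmetic. They make no claim about other ways of solving (1), such as that of Friedman et al. (2008).

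Several ideas are borrowed. Making an algorithm simulate a binary counter follows Friedmann (2009) and Fearnley (2010). Pairs of coordinates that alternate while the rest of the system runs appear in Schurr & Szabó (2005) and Gerencsér et al. (2014), and widely separated scales are used by Mairal & Yu (2012). Our upper bound converts geometric convergence into finite termination, in the manner of Ye (2011).

Throughout, matrices indexed by the variables are symmetric, and a pair means an unordered off-diagonal position. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm.

## 2. THE ALGORITHM

### 2·1. *Sign flipping*

A sign matrix $S=(s_{ij})$ has zero diagonal and off-diagonal entries $\pm1$. For $t>0$, the associated subproblem is to minimize $\ell(C)$ over positive definite matrices subject to

$$s_{ij}c_{ij}\ge0\quad(i\neq j),\qquad \langle S,C\rangle\le t. \tag{2}$$

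Its solution is unique. A feasible $C$ is the solution if and only if

$$\bar A-C^{-1}=Y-\lambda S,\qquad s_{ij}y_{ij}\ge0,\qquad y_{ij}c_{ij}=0,\qquad \lambda(t-|C|_1)=0 \tag{3}$$

for some $\lambda\ge0$ and some $Y=(y_{ij})$ with zero diagonal. The algorithm of Yuan & Lin (2007, § 4·2) is as follows.

*Step 1.* Put $C_0=\bar A^{-1}$ and $k=1$, and let $S_1$ hold the signs of the off-diagonal entries of $C_0$.

*Step 2.* Compute the solution $C_k$ of (2) with $S=S_k$.

*Step 3.* Stop if $C_k=C_{k-1}$. Otherwise form $S_{k+1}$ by reversing $S_k$ wherever $C_k$ vanishes, increase $k$ by one and return to Step 2.

An iteration is one execution of Step 2. Yuan and Lin scale the variables so that $\bar A^{-1}$ has unit diagonal.

### 2·2. *Illustration*

Since every zero has its sign reversed at once, it may seem that no improvement can be postponed for long. The following example, which serves only as motivation, shows how it can be.

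Write two entries as $W+\delta D$ and $W-\delta D$. Let the loss be $(W+1)^2+(D-R)^2$, where $\delta>0$ is much smaller than $|R|$, and ignore the $\ell_1$ constraint. The best signs are $(-,-)$.

The signs $(-,+)$ confine $(W,D)$ to the thin wedge $|W|\le-\delta D$. If $R>0$, the minimizer is the apex, so both entries vanish and the signs become $(+,-)$. If $R$ is negative at the next iteration, both entries vanish again. The two entries therefore miss the orthant $(-,-)$ for as long as the rest of the problem makes $R$ alternate in sign. When the signs $(-,+)$ finally meet a negative $R$, only the second entry vanishes, and the signs become $(-,-)$.

We call two such entries a latch. Each latch will store one digit of a counter.

## 3. BOUNDS ON THE NUMBER OF ITERATIONS

THEOREM 1. *For every sufficiently large $p$, there exist a positive definite $\bar A$, whose inverse has unit diagonal and no zero entry, and a value $0<t<|\bar A^{-1}|_1$, for which the algorithm performs at least*

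$$2^{\,p^2/72-O(p^{7/4})}$$

*iterations. The same is true throughout a neighbourhood of $(\bar A,t)$.*

The exponent in the bound of Yuan and Lin thus has the correct order. We do not determine the best constant, which lies between $1/72$ and $1/2$.

The example does not depend on ties. For this $t$, a run of the stated length has positive probability under every nonsingular normal distribution, provided that the sample size exceeds $p$. Nor does it depend on needless reversals. From the second iteration of our run onwards, every zero has a gradient exceeding $\lambda$ in magnitude. A variant that reverses only such signs follows the same run when started from $S_2$.

The proof also covers the quadratic approximation in § 5 of Yuan & Lin (2007), and hence linear regression.

COROLLARY 1. *There are least squares lasso problems with $m$ linearly independent predictors on which the sign-flipping algorithm, started from the signs of the least squares estimate, takes at least $2^{m/36-o(m)}$ iterations.*

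Our second theorem shows that long runs require ill conditioning.

THEOREM 2. *Let $p\ge2$, and let $\bar A$ be positive definite with condition number $\kappa$. For every $t>0$ and every initial sign matrix, the algorithm stops after $O\{p^8\kappa^2\log(p\kappa)\}$ iterations, where the implied constant is absolute.*

This bound does not involve $t$, the smallest nonzero entry of $\hat C$ or any margin in the optimality conditions. We have not tried to optimize the power of $p$. Theorem 2 implies that any example satisfying Theorem 1 has $\kappa\ge2^{p^2/144-o(p^2)}$.

## 4. CONSTRUCTION

### 4·1. *Linear approximation*

We first reduce Theorem 1 to finitely many linear systems. Let $P$ be positive semidefinite with unit diagonal, and let $\Omega$ be a set of pairs on which $P$ vanishes. Assume that the principal submatrix of $P$ on the vertices occurring in $\Omega$ is nonsingular. Let $B$ be negative on $\Omega$ and zero elsewhere. Let $\sigma$ be a sign matrix that equals $-1$ on $\Omega$ and agrees in sign with every nonzero off-diagonal entry of $P$.

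Given nonempty sets $E_1,\dots,E_N\subseteq\Omega$, put $S_1=\sigma$, and obtain $S_{k+1}$ by reversing $S_k$ on $E_k$. Put $\lambda_1=1$, and $\lambda_k=0$ for $k\ge2$. Let $Y_k$ be the matrix supported on $E_k$ for which

$$U_k=B+P(Y_k-\lambda_k\sigma)P \tag{4}$$

vanishes on $E_k$. It exists and is unique, because $\langle Y,PYP\rangle>0$ for every nonzero $Y$ supported on $\Omega$. We require two conditions:

(a) for every $k$, each entry of $Y_k+U_k$ on $\Omega$ is nonzero and has the sign given by $S_k$;

(b) for every $k\ge2$, $\langle S_k,U_k\rangle<\langle S_1,U_1\rangle$.

LEMMA 1. *If* (a) *and* (b) *hold, then the conclusions of Theorem 1 hold with $N$ as the lower bound.*

### 4·2. *The counter*

Fix integers $r,b\ge2$ and put $J=rb$. Let $\chi_j=0$ if $b$ divides $j$, and $\chi_j=1$ otherwise. The state of the counter consists of sets $F\subseteq H\subseteq\{1,\dots,J\}$. Initially $H=\{1,\dots,J\}$ and $F$ is empty.

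In one round, let $\tau=\min H$. Put $F'=\{1,\dots,\tau-1\}$ if $\chi_\tau=1$, and let $F'$ be empty otherwise. Then replace $H$ by $(H\setminus\{\tau\})\cup F'$ and $F$ by $F'$. The counter stops when $H$ is empty.

LEMMA 2. *The counter runs for at least $2^{J-r}-1$ rounds. At the start of each round, every $j\in H\setminus\{\tau\}$ has a member of $H$ among $j-b,\dots,j-1$, and $F$ is empty unless $\tau=1$.*

A digit can therefore recognize that it is the lowest member of $H$ by inspecting only $b$ others. This locality allows the counter to fit into a Kronecker product.

### 4·3. *The concentration matrix*

Put $M=\lceil p^{1/2}\rceil$, $h=\lceil p^{1/4}\rceil$ and $p'=p-2hM-4$, and take

$$r=\lfloor p'/4\rfloor,\qquad b=\lfloor p'/18\rfloor,\qquad L=4J,\qquad Q=\sqrt2\,hM^2 .$$

Then $J-r=p^2/72-O(p^{7/4})$. We choose $p$ large, then $\varepsilon>0$ small given $p$, and finally $\delta>0$ small given $p$ and $\varepsilon$. The matrix $P$ will be the Gram matrix of unit vectors $\gamma_1,\dots,\gamma_p$, which we identify with the vertices.

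*Rows.* Take unit vectors $a_1,\dots,a_r$, $a'_1,\dots,a'_r$ and $a_*$ whose only nonzero mutual inner products are

$$\langle a_i,a_{i+1}\rangle=\varepsilon,\qquad \langle a_i,a'_l\rangle=\begin{cases}\varepsilon&(|i-l|\le1),\\ \varepsilon^L&(|i-l|>1),\end{cases}\qquad \langle a_*,a'_l\rangle=\varepsilon^L .$$

*Columns.* In a space orthogonal to the rows, take unit vectors $w_c,d_c,z_c$, indexed by the integers $c$ modulo $3b$, and three more, $w_*,d_*,z_*$. Their only nonzero mutual inner products are

$$\langle w_c,z_c\rangle=2\varepsilon,\qquad \langle w_{c-1},z_c\rangle=2\chi_c\varepsilon,\qquad \langle w_{c-1},w_c\rangle=\begin{cases}-2\varepsilon^3&(c\equiv1\bmod b),\\-2\varepsilon^4&(\text{otherwise}),\end{cases}$$

$$\langle d_c,z_{c'}\rangle=\langle d_*,z_{c'}\rangle=-\varepsilon^L,\qquad \langle d_c,w_{c-l}\rangle=\varepsilon^{3L}\quad(1\le l\le b),\qquad \langle w_*,z_*\rangle=3/5,$$

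where $c$ and $c'$ range over all residues. For small $\varepsilon$ these vectors exist and are linearly independent. For each residue $c$, and for $c=*$, put

$$u_c=w_c\cos\delta+d_c\sin\delta,\qquad v_c=w_c\cos\delta-d_c\sin\delta .$$

The rows and the vectors $u_c,v_c,z_c$ give $2r+9b+4$ linearly independent vertices.

*Auxiliary vertices.* These ensure that the $\ell_1$ constraint is active in the first iteration and slack in the rest of our run. Let $q$ be the unit vector in the span of $w_*$ and $z_*$ with $\langle q,w_*\rangle=4/5$ and $\langle q,z_*\rangle=24/25$. With $\phi=3\pi/8$, put

$$g=a_*\cos\phi-q\sin\phi,\qquad f=a_*\sin\phi+q\cos\phi .$$

Enlarge the span of $g$ and $f$ by $2h-2$ new dimensions, orthogonal to all the vectors above. Choose an orthonormal basis $g_1,\dots,g_h,f_1,\dots,f_h$ of the enlarged space with $\sum g_l=h^{1/2}g$ and $\sum f_l=h^{1/2}f$. The auxiliary vertices are $M$ copies of each basis vector. Any further vertices needed to reach $p$ are orthogonal to everything else.

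*Signs.* For $\alpha\ne\beta$, put $\sigma_{\alpha\beta}=1$ if $\langle\gamma_\alpha,\gamma_\beta\rangle>0$, or if both vertices are auxiliary and at least one is a copy of some $g_l$. Otherwise put $\sigma_{\alpha\beta}=-1$. The inner products are analytic in $\delta$, so $\sigma$ is the same for all sufficiently small $\delta>0$.

*Latches and gates.* For $1\le j\le J$ let $i(j)=\lceil j/b\rceil$, and read the subscripts of columns modulo $3b$. For $j=*$, interpret both $a_{i(j)}$ and $a'_{i(j)}$ as $a_*$. Latch $j$ consists of a first pair $\{a_{i(j)},u_j\}$ and a second pair $\{a_{i(j)},v_j\}$. Gate $j$ is the pair $\{a'_{i(j)},z_j\}$. These pairs are all distinct, and together they form $\Omega$.

We describe a matrix on $\Omega$ by coordinates $W_j,D_j,Z_j$. Its entries on the first and second pairs of latch $j$ are $W_j\cos\delta\pm D_j\sin\delta$, and its entry on gate $j$ is $Z_j$. With $\omega_j=\varepsilon^{4(J-j)+2}$, define $B$ by the coordinates

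$$W_j^0=-\omega_j,\quad Z_j^0=-\varepsilon^2\omega_j\quad(1\le j\le J),\qquad D_1^0=-\varepsilon^L,\quad D_j^0=-\varepsilon^{4L}\quad(2\le j\le J),$$

$$W_*^0=-Q/5,\qquad Z_*^0=-Q/25,\qquad D_*^0=\varepsilon^{4L}.$$

For small $\delta$, $B$ is negative on $\Omega$, and the assumptions of § 4·1 hold.

### 4·4. *The run*

The run consists of a first iteration, followed by a release iteration and a reset iteration for each round of the counter. Table 1 defines the sets $E_k$. By Lemma 2, their number satisfies $N\ge2^{J-r}$.

Table 1. *The pairs that vanish in each iteration*

| Iteration | Pairs in $E_k$ | Change of signs |
|---|---|---|
| First | second pair of every latch | $(-,-)\to(-,+)$ |
| | every gate | $-\to+$ |
| Release | both pairs of latch $j\in H\cup\{*\}$, $j\ne\tau$ | $(-,+)\to(+,-)$ |
| | second pair of latch $\tau$ | $(-,+)\to(-,-)$ |
| | gate $j\in F$ | $-\to+$ |
| Reset | both pairs of latch $j\in H\cup\{*\}$, $j\ne\tau$ | $(+,-)\to(-,+)$ |
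| | second pair of latch $j\in F'$ | $(-,-)\to(-,+)$ |
| | gate $\tau$ | $+\to-$ |

The last column follows by induction. At the start of each round, the latches in $H\cup\{*\}$ have signs $(-,+)$, the gates in $(H\setminus F)\cup\{*\}$ have sign $+$, and all other signs on $\Omega$ are negative.

LEMMA 3. *With the parameters chosen as in § 4·3, condition* (a) *holds for every $k\ge2$.*

LEMMA 4. *With the parameters chosen as in § 4·3, condition* (a) *holds for $k=1$, and condition* (b) *holds.*

Theorem 1 follows from Lemmas 1–4.

## APPENDIX

### *Proofs*

*Proof of Lemma 1.* Let $\sigma^\circ$ equal $\sigma$ off $\Omega$ and zero on $\Omega$. Replace $P$ by $(1-\rho)P+\rho I+\rho^2\sigma^\circ$. For small $\rho>0$, the new matrix is positive definite, has unit diagonal and vanishes on $\Omega$. Its other off-diagonal entries are nonzero, with signs $\sigma$. Conditions (a) and (b) persist, because they are finitely many strict inequalities between continuous functions of $P$.

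For small $\theta>0$, take $\bar A=(P+\theta B)^{-1}$. Its inverse has unit diagonal, no zero entry and sign matrix $\sigma$. The function

$$\Phi(\theta,G)=\theta^{-1}\{(\bar A-\theta G)^{-1}-P\}$$

extends analytically to $\theta=0$, with $\Phi(0,G)=B+PGP$. By the implicit function theorem, there are matrices $Y_k(\theta)\to Y_k$, supported on $E_k$, such that

$$C_k=P+\theta\,\Phi\{\theta,Y_k(\theta)-\lambda_k\sigma\}=P+\theta U_k+o(\theta)$$

vanishes on $E_k$. By construction, $\bar A-C_k^{-1}=\theta Y_k(\theta)-\theta\lambda_k\sigma$.

For small $\theta$, $C_k$ is positive definite. By (a), its off-diagonal entries outside $E_k$ are nonzero with signs $S_k$, as are the entries of $Y_k(\theta)$ on $E_k$. Put $t=|C_1|_1$. Since

$$|C_k|_1=|P|_1+\theta\langle S_k,U_k\rangle+o(\theta),$$

condition (b) gives $|C_k|_1<t$ for $k\ge2$. Thus (3) holds for every $k$, and $C_k$ solves (2) with $S=S_k$.

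The algorithm does not stop early. First, $C_1\ne C_0$, because $C_1$ has zeros; this also shows that $t<|\bar A^{-1}|_1$. Next, $C_2\ne C_1$, because their norms differ. Finally, for $2\le k<N$, the equality $C_{k+1}=C_k$ would give $Y_{k+1}(\theta)=Y_k(\theta)$, which is impossible after the signs on $E_k$ have been reversed.

It remains to perturb $(\bar A,t)$. The solution of (2) is continuous in $(\bar A,t)$: it is unique, it stays locally in a compact set of positive definite matrices, as shown at the start of the proof of Theorem 2, and the feasible sets for different $t$ are multiples of one another. The multipliers are also continuous, since $\lambda$ can be read from (3) at any nonzero off-diagonal entry. Nonzero entries of $C_k$ and of $Y_k(\theta)$ therefore remain nonzero. The zero sets are then unchanged, and successive iterates remain distinct. □

*Proof of Lemma 2.* Suppose that $H\supseteq\{1,\dots,j\}$, and let $\nu_j$ be the number of rounds until $H$ first contains none of these digits. Then $\nu_0=0$ and $\nu_j=(1+\chi_j)\nu_{j-1}+1$. Hence $\nu_j+1\ge(1+\chi_j)(\nu_{j-1}+1)$, so $\nu_J+1\ge2^{J-r}$.

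By induction, $H$ contains every multiple of $b$ between $\min H$ and $J$, because $F'$ is nonempty only when the removed digit is not such a multiple. Let $j\in H\setminus\{\tau\}$. If $\tau\ge j-b$, then $\tau$ is the required member. Otherwise the multiple of $b$ among $j-b,\dots,j-1$ belongs to $H$. Finally, a nonempty $F$ contains $1$. □

*Preliminaries for Lemmas 3 and 4.* Write $a\circ x=ax^{\mathrm T}+xa^{\mathrm T}$, and put

$$T=\sum_{\alpha\ne\beta}\sigma_{\alpha\beta}\gamma_\alpha\gamma_\beta^{\mathrm T}.$$

Fix $k$. Let $Y_k$ have entries $y_j,y'_j$ on latch $j$ and $\zeta_j$ on gate $j$. Put $\eta_j=(y_j+y'_j)\cos\delta$ and $\mu_j=(y_j-y'_j)\sin\delta$. By (4), the $(\alpha,\beta)$ entry of $U_k-B$ is $\gamma_\alpha^{\mathrm T}\Xi_k\gamma_\beta$, where

$$\Xi_k=\sum_j\big(\eta_j\,a_{i(j)}\circ w_j+\mu_j\,a_{i(j)}\circ d_j+\zeta_j\,a'_{i(j)}\circ z_j\big)-\lambda_kT$$

and the sum includes $j=*$. The coordinates of $U_k$ are therefore

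$$W_j=W_j^0+a_{i(j)}^{\mathrm T}\Xi_kw_j,\qquad D_j=D_j^0+a_{i(j)}^{\mathrm T}\Xi_kd_j,\qquad Z_j=Z_j^0+(a'_{i(j)})^{\mathrm T}\Xi_kz_j. \tag{A1}$$

We call $\eta_j,\mu_j,\zeta_j$ the multipliers of $W_j,D_j,Z_j$. For rows $a,\tilde a$ and columns $x,\tilde x$, orthogonality gives

$$a^{\mathrm T}(\tilde a\circ\tilde x)x=\langle a,\tilde a\rangle\langle x,\tilde x\rangle. \tag{A2}$$

In Table 1, each latch falls under one of three cases.

(i) Neither pair is in $E_k$. Then $\eta_j=\mu_j=0$, and the entries of $Y_k+U_k$ on the latch are $W_j\cos\delta\pm D_j\sin\delta$.

(ii) Only the second pair is in $E_k$. Then $W_j=D_j\tan\delta$ and $\mu_j=-\eta_j\tan\delta$. The entries are $2D_j\sin\delta$ and $\eta_j/\cos\delta$.

(iii) Both pairs are in $E_k$. Then $W_j=D_j=0$, and the entries are $(\eta_j/\cos\delta\pm\mu_j/\sin\delta)/2$.

A gate has $Z_j=0$ if it is in $E_k$, and $\zeta_j=0$ otherwise.

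Hold $\sigma$ at its value for small positive $\delta$. These equations and (A1) are then continuous at $\delta=0$, where they say that certain coordinates vanish and that the multipliers of the others vanish. That system is nonsingular, since by (A2) its matrix is a principal submatrix of the Kronecker product of the row and column Gram matrices. Its solution is therefore the limit of the solutions as $\delta\to0$.

For small $\delta>0$, the signs of $Y_k+U_k$ on a latch in the three cases are consequently

$$(\operatorname{sign}W_j,\operatorname{sign}W_j),\qquad(\operatorname{sign}D_j,\operatorname{sign}\eta_j),\qquad(\operatorname{sign}\mu_j,-\operatorname{sign}\mu_j), \tag{A3}$$

evaluated at $\delta=0$, provided that the quantities shown are nonzero. The signs on gates and condition (b) can likewise be checked at $\delta=0$. We set $\delta=0$ in the next two proofs.

*Proof of Lemma 3.* Here $\lambda_k=0$. The equations for $W_*$ and $Z_*$ separate from the others. Since $W_*=\zeta_*=0$, they give

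$$\eta_*=Q/5,\qquad Z_*=-Q/25+3Q/25>0, \tag{A4}$$

as required for gate $*$.

If $|i(j)-i(l)|\le1$, then $|j-l|<2b$. In that case a congruence $j-l\equiv s\pmod{3b}$ with $|s|\le b$ forces $j-l=s$. By (A2), the symmetric matrix of coefficients linking the $W$ and $Z$ coordinates of the digits $1,\dots,J$ therefore has unit diagonal and the following off-diagonal entries:

- $2\varepsilon^2$ between $W_j$ and $Z_j$;
- $2\chi_{j+1}\varepsilon^2$ between $W_j$ and $Z_{j+1}$;
- $-2\varepsilon^4$ between $W_j$ and $W_{j+1}$;
- $O(\varepsilon^{L+1})$ elsewhere.

Coefficients between distinct $D$ coordinates are zero. Those between a $D$ coordinate and any other coordinate are $O(\varepsilon^{L+1})$.

For $1\le j\le J$, measure $W_j,\eta_j$ in units of $\omega_j$, and $Z_j,\zeta_j$ in units of $\varepsilon^2\omega_j$. Measure every $D_j,\mu_j$ in units of $\varepsilon^L$. All these units lie in $[\varepsilon^L,\varepsilon^2]$. As $\varepsilon\to0$, the rescaled equations converge to

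$$W_j=-1+\eta_j-2\eta_{j+1}+2\chi_{j+1}\zeta_{j+1},\qquad Z_j=-1+2\eta_j+\zeta_j,\qquad D_j=\mu_j-I(j=1), \tag{A5}$$

with $\eta_{J+1}=\zeta_{J+1}=0$. This system is triangular with unit diagonal in the order $W_J,Z_J,W_{J-1},\dots$, so the rescaled solutions converge to its solution.

The signs of $D_j$ and $\mu_j$ need a finer calculation. In the original units, $D_j=\mu_j+R_j$ exactly, where

$$R_j=D_j^0-\varepsilon^L\sum_{l=1}^J\langle a_{i(j)},a'_{i(l)}\rangle\zeta_l+\varepsilon^{3L}\sum_{l=\max(1,j-b)}^{j-1}\langle a_{i(j)},a_{i(l)}\rangle\eta_l. \tag{A6}$$

The last sum is absent for $j=*$, and every inner product displayed is positive. We have $D_j=R_j$ in case (ii) and $\mu_j=-R_j$ in case (iii).

We verify below that each $\eta_l$ or $\zeta_l$ not set to zero has a nonzero rescaled limit. A nonzero gate term in (A6) then has order between $\varepsilon^{3L}$ and $\varepsilon^{L+5}$. A nonzero latch term has order between $\varepsilon^{4L-1}$ and $\varepsilon^{3L+2}$. Thus $D_1^0$ dominates all gate terms, any nonzero gate term dominates all latch terms, and any nonzero term of either kind dominates $D_j^0$ for $j\ne1$.

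Consider a release iteration. Solving (A5) downwards from $j=J$ shows that $\eta_j\ge0$ and $\zeta_j\le0$ throughout. More precisely, the limits are as follows:

- for $j\notin H$, we have $W_j\le-1$ and $Z_j=-1$;
- for $j\in H\setminus F$, we have $\eta_j\ge1$ and $Z_j\ge1$;
- for $j\in F$, we have $\eta_j\ge1$ and $\zeta_j=1-2\eta_j\le-1$.

All gates, and all latches in case (i), therefore have the required signs. All gate and latch terms in (A6) are nonnegative, so $R_*>0$. For $j\in H\setminus\{\tau\}$, Lemma 2 supplies a positive latch term, so $R_j>0$. By (A3), these latches have signs $(-,+)$.

If $\tau=1$, then $R_\tau<0$ because $D_1^0$ dominates. If $\tau>1$, then $F$ is empty and both sums in (A6) vanish, so again $R_\tau<0$. Since $\eta_\tau>0$, latch $\tau$ also has signs $(-,+)$.

Now consider a reset iteration, in which $\zeta_j=0$ for $j\ne\tau$. Solving (A5) downwards gives the following limits:

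- for $j>\tau$ in $H$, we have $\eta_j\ge1$ and $Z_j\ge1$;
- for $j>\tau$ outside $H$, we have $W_j\le-1$ and $Z_j=-1$;
- for $j=\tau$, we have $\eta_\tau=0$, $W_\tau\le-1$ and $\zeta_\tau=1$;
- for $j<\tau$, we have $W_j=Z_j=-1$ if $\chi_\tau=0$, and $\eta_j=-1$, $Z_j=-3$ if $\chi_\tau=1$.

Again all gates, and all latches in case (i), have the required signs. There is exactly one nonzero gate term in (A6), and it is negative. Hence $R_j<0$ for every $j$, including $*$. By (A3), the latches in case (iii) have signs $(+,-)$ and those in $F'$ have signs $(-,-)$. This agrees with Table 1. As there are finitely many iterations, one small $\varepsilon$ serves for all of them. □

*Proof of Lemma 4.* We first estimate $T$. The pairs of auxiliary vertices contribute

$$hM^2(gg^{\mathrm T}+g\circ f-ff^{\mathrm T})+2M^2\sum_lf_lf_l^{\mathrm T}-M\sum_l(g_lg_l^{\mathrm T}+f_lf_l^{\mathrm T}).$$

By the choice of $\phi$, the first term equals $-Q\,a_*\circ q$. The other terms have norm $O(M^2h^{1/2})$.

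The matrix whose columns are the auxiliary vertices has operator norm $M^{1/2}$. For small $\varepsilon$, the corresponding matrix for the other vertices has operator norm at most $2$. Bounding each remaining block of $\sigma$ in Frobenius norm shows that the rest of $T$ has norm $O\{M(hp)^{1/2}+p\}$. Since $Q$ has order $p^{5/4}$,

$$\|T+Q\,a_*\circ q\|=O(p^{9/8})=o(Q). \tag{A7}$$

Here and below, $o(Q)$ and $o(Q^2)$ refer to $p\to\infty$, with $\varepsilon$ sufficiently small given $p$.

In the first iteration, $W_j=Z_j=\mu_j=0$ for all $j$. By (A3), we must show that every $\eta_j$, $\zeta_j$ and $D_j$ is negative.

Let $a$ be any row, and let $x$ be $d_*$ or one of $w_c,d_c,z_c$ with $c\ne*$. If $\langle a,\gamma_\alpha\rangle\langle\gamma_\beta,x\rangle\ne0$, then $\gamma_\alpha$ is a row or an auxiliary vertex, and $\gamma_\beta$ is an unstarred column vertex. Such vertices are orthogonal for every $\delta$, so $\sigma_{\alpha\beta}=-1$. With $\bar\gamma=\sum_\alpha\gamma_\alpha$, it follows that

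$$-a^{\mathrm T}Tx=\langle a,\bar\gamma\rangle\langle\bar\gamma,x\rangle .$$

As $\varepsilon\to0$, we have $\langle a,\bar\gamma\rangle\to1$ for unstarred rows, while $\langle a_*,\bar\gamma\rangle\ge1$. For unstarred columns, $\langle\bar\gamma,w_c\rangle\to2$ and $\langle\bar\gamma,z_c\rangle\to1$. Hence (A1) gives $\eta_j\to-2$ and $\zeta_j\to-1$ for $1\le j\le J$.

For every $j$, including $*$, we have $\langle\bar\gamma,d_j\rangle=-3b\varepsilon^L+o(\varepsilon^L)$. The multipliers contribute $O(\varepsilon^{L+1})$ to $D_j$, and $D_j^0\le\varepsilon^{4L}$. Thus $D_j<0$ for small $\varepsilon$.

By (A7), the equations $W_*=Z_*=0$ read

$$\eta_*+\tfrac35\zeta_*=-\tfrac35Q+o(Q),\qquad \tfrac35\eta_*+\zeta_*=-\tfrac{23}{25}Q+o(Q).$$

Therefore $\eta_*=-3Q/40+o(Q)$ and $\zeta_*=-7Q/8+o(Q)$. Both are negative for large $p$, which proves (a).

For (b), write

$$\langle S_k,U_k\rangle=\langle\sigma,B\rangle+\langle T,\Xi_k\rangle+\langle S_k-\sigma,U_k\rangle .$$

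The first term does not depend on $k$. The last is zero for $k=1$. For $k\ge2$ it is $O(Q)$, because $S_k-\sigma$ is supported on $\Omega$, where every entry of $U_k$ except $Z_*=2Q/25$ tends to zero with $\varepsilon$.

In $\Xi_1$, the terms with $j\ne*$ have bounded coefficients and become orthogonal as $\varepsilon\to0$. Their sum has norm $O(J^{1/2})=o(Q)$. Up to errors of norm $o(Q)$, we therefore have

$$\Xi_1=Q\,a_*\circ\big(q-\tfrac3{40}w_*-\tfrac78z_*\big),\qquad \Xi_k=\tfrac15Q\,a_*\circ w_*\quad(k\ge2),$$

the latter by (A4). Since $\langle a_*\circ q,a_*\circ x\rangle=2\langle q,x\rangle$ for $x$ in the span of the columns, (A7) gives

$$\langle T,\Xi_1\rangle=-\tfrac5{25}Q^2+o(Q^2),\qquad\langle T,\Xi_k\rangle=-\tfrac8{25}Q^2+o(Q^2),$$

uniformly in $k\ge2$. Condition (b) follows for large $p$. □

*Proof of Corollary 1.* Replace $\ell$ by $\frac12\operatorname{tr}\{(C-\bar A^{-1})\bar A(C-\bar A^{-1})\bar A\}$, defined on all symmetric matrices. Its gradient equals $\theta G$ at $C=\bar A^{-1}+\theta\bar A^{-1}G\bar A^{-1}$. The construction of the iterates in Lemma 1 now uses $\Phi(\theta,G)=B+\bar A^{-1}G\bar A^{-1}$. This has the same value at $\theta=0$ as before, so the same run results.

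Minimizing over the diagonal leaves a strictly convex quadratic in $p(p-1)/2$ variables. Up to a constant, it is a least squares loss with linearly independent predictors. For general $m$, take the largest $p$ with $p(p-1)/2\le m$, and add $O(p)$ predictors orthogonal to the others, each with least squares coefficient $1$. Increase the bound on the $\ell_1$ norm by their number, and let their norms tend to infinity. In each of the $N$ subproblems, their coefficients tend to $1$ and the remaining coefficients and multipliers tend to their former values. The run is therefore eventually unchanged. □

*Proof of Theorem 2.* Multiplying $\bar A$ by a constant and dividing $t$ by it does not change the run. We may thus assume that the eigenvalues of $\bar A$ lie in $[1/\kappa,1]$.

Let $C$ solve (2) for some $S$; this includes $\hat C$. By (3), $C^{-1}$ and $\bar A$ have the same diagonal, and $\operatorname{tr}(C\bar A)=p-\lambda|C|_1\le p$. The eigenvalues of $C$ therefore lie in $[1/p,p\kappa]$, and the entries of $\nabla\ell(C)=\bar A-C^{-1}$ are at most $2$ in magnitude. The Hessian of $\ell$ is $C^{-1}\otimes C^{-1}$. Hence, for two such solutions $C$ and $C'$, and for $\|V\|\le1/(2p)$,

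$$\ell(C')\ge\ell(C)+\langle\nabla\ell(C),C'-C\rangle+\frac{\|C'-C\|^2}{2p^2\kappa^2},\qquad \|\nabla\ell(C')-\nabla\ell(C)\|\le p^2\|C'-C\|, \tag{A8}$$

$$\ell(C+V)\le\ell(C)+\langle\nabla\ell(C),V\rangle+2p^2\|V\|^2. \tag{A9}$$

Put $\Delta_k=\ell(C_k)-\ell(\hat C)$. The same bounds give $\Delta_k\le p+2p\log(p\kappa)\le2p^2\kappa$.

We first show that $\Delta_k$ decreases geometrically. Suppose that $\Delta_k>0$. Let $G=\nabla\ell(C_k)$, let $\lambda$ be a multiplier in (3), and put $v=\max_e|G_e|-\lambda$, the maximum being over pairs. Then $0<v\le2$, since $v\le0$ would make $C_k$ optimal for (1). The maximum is attained at a zero $e$ of $C_k$, where $(S_k)_eG_e=\lambda+v$.

Write $G=G'+G''$, where $G'$ is obtained by truncating the entries of $G$ to $[-\lambda,\lambda]$. Then $\langle G',\hat C-C_k\rangle\ge-\lambda t+\lambda|C_k|_1=0$. The matrix $G''$ is supported on the zeros of $C_k$, and its entries are at most $v$ in magnitude. By (A8),

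$$\Delta_k\le\min(tv,\;p^4\kappa^2v^2/2).$$

Let $K$ have the same diagonal as $C_k$, the value $-(S_k)_e\,t/2$ on the pair $e$, and zeros elsewhere. Both $K$ and $C_k$ satisfy the linear constraints (2) for $S_{k+1}$. Moreover, $\langle G,K-C_k\rangle=-tv$ and $\|K-C_k\|\le2t$. Apply (A9) with $V=(s/t)(K-C_k)$, where $s=\min\{t,v/(16p^2)\}$. The loss falls by at least $sv/2$, so

$$\Delta_{k+1}\le\Big(1-\frac1{16p^6\kappa^2}\Big)\Delta_k. \tag{A10}$$

We next show that $\Delta_k$ is confined to a few short ranges. Let $\mathcal W_k$ be the set of pairs with $(S_k)_e\hat c_e<0$. It is nonempty exactly when $\Delta_k>0$. Suppose that $\Delta_{k+1}>0$, and put $m_k=\max_{e\in\mathcal W_k}|\hat c_e|$. We claim that

$$\frac{m_k^2}{2p^2\kappa^2}\le\Delta_k\le8p^{10}\kappa^2m_k^2. \tag{A11}$$

The optimality of $\hat C$ and (A8) give $m_k\le\|C_k-\hat C\|\le p\kappa(2\Delta_k)^{1/2}$, which is the lower bound.

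If $m_k>1/(4p^3)$, the upper bound follows from $\Delta_k\le2p^2\kappa$. Otherwise let $\hat C_{\mathcal W}$ equal $\hat C$ on $\mathcal W_k$ and zero elsewhere, so that $|\hat C_{\mathcal W}|_1\le p^2m_k\le1/(4p)$. At nonzero off-diagonal entries of $\hat C$, the gradient equals $-\hat\lambda\operatorname{sign}(\hat c_e)$ for some $\hat\lambda\ge0$. There are two cases.

Suppose that $\hat C$ has a nonzero off-diagonal entry outside $\mathcal W_k$. Subtract $\hat C_{\mathcal W}$ from $\hat C$, and enlarge that entry so as to restore $|\hat C|_1$. The result is feasible for $S_k$. The change has norm at most $2|\hat C_{\mathcal W}|_1$ and is orthogonal to $\nabla\ell(\hat C)$. Hence (A9) gives $\Delta_k\le8p^6m_k^2$.

Suppose instead that $\mathcal W_k$ is the whole off-diagonal support of $\hat C$. Since $\mathcal W_{k+1}$ is nonempty, some $e\in\mathcal W_k$ does not have its sign reversed. At this pair $C_k$ and $\hat C$ are nonzero and have opposite signs, so their gradients differ by $\lambda+\hat\lambda$ in magnitude. By (A8), $\hat\lambda\le p^3\kappa(2\Delta_k)^{1/2}$. Applying (A9) to the feasible matrix $\hat C-\hat C_{\mathcal W}$ gives

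$$\Delta_k\le p^5\kappa m_k(2\Delta_k)^{1/2}+2p^6m_k^2\le\Delta_k/2+3p^{10}\kappa^2m_k^2 .$$

This proves (A11).

The quantity $m_k$ takes at most $p(p-1)/2$ values. For each value, (A10) allows only $O\{p^6\kappa^2\log(p\kappa)\}$ iterations within the range (A11). There are thus $O\{p^8\kappa^2\log(p\kappa)\}$ indices with $\Delta_{k+1}>0$. Once $\Delta_{k+1}=0$, the algorithm stops by iteration $k+2$. □
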